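\documentclass[final]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\re}{Re}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Zset}{\mathbb{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{On exact spectral assignment for neutral type systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear neutral type systems whose neutral term is a given matrix
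measure without an atom at zero. We find necessary and sufficient conditions
for eigenvalues, eigenvectors and Jordan chains to be assignable by
distributed delays with complex square integrable kernels. When the neutral
coefficient at the maximal delay is invertible, the conditions describe the
whole spectrum. In general they describe its part in any open subset of a
right half-plane whose boundary is separated from the spectrum of the
difference part. For simple data with the right asymptotics and the right
count, we find the least number of vectors that have to be changed.
\end{abstract}

\maketitle

\section{Introduction}
To construct a linear system with prescribed eigenvalues and eigenvectors is a
classical task of control theory. A system of neutral type typically has
infinitely many eigenvalues in a vertical strip. The task then becomes an
infinite interpolation problem, which is not always solvable.

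We study it for the systems
\begin{equation}\label{sys}
\dot z(t)=\int_{[-h,0]}\dd M(\theta)\dot z(t+\theta)
+\int_{-h}^0A_2(\theta)\dot z(t+\theta)\dd\theta
+\int_{-h}^0A_3(\theta)z(t+\theta)\dd\theta .
\end{equation}
Here $z(t)\in\Cset^n$, $M$ is a finite complex $n\times n$ matrix measure with
$M(\{0\})=0$, and the entries of $A_2,A_3$ belong to $L_2(-h,0)$. The measure
is given, and $A_2,A_3$ are to be chosen. We call $M$ \emph{nondegenerate} if
$\det M(\{-h\})\ne0$. The basic example is
\begin{equation}\label{one}
h=1,\qquad \int_{[-1,0]}\dd M(\theta)\dot z(t+\theta)=A_{-1}\dot z(t-1),
\end{equation}
but any number of delays, commensurate or not, is allowed. The characteristic
matrix of \eqref{sys} is
$$
\Delta(\lambda)=\lambda D(\lambda)-\int_{-h}^0\e^{\lambda\theta}
\bigl(\lambda A_2(\theta)+A_3(\theta)\bigr)\dd\theta,\qquad
D(\lambda)=I-\int_{[-h,0]}\e^{\lambda\theta}\dd M(\theta).
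$$
One prescribes the roots of $\det\Delta(\lambda)=0$ and the degenerating rows
$w$, that is, the solutions of $w\Delta(\lambda)=0$. At multiple roots one
prescribes Jordan chains. The problem for columns reduces to this one by
transposition.

The direct problem is well understood in the nondegenerate case: suitably
grouped root subspaces form a Riesz basis \cite{VLY,RSR03,RSR05,VM}.
Conditions of square summability in eigenvalue assignment go back to Russell
\cite{Ru} and Sun \cite{Sun}. The work closest to ours is that of
K.~V.~Sklyar, R.~Rabah and G.~M.~Sklyar \cite{SRS}; see also
\cite{SRSnote,SRS15} for the application to vector moment problems. They
consider \eqref{one} with a matrix $A_{-1}$ whose eigenvalues are simple and
nonzero. Their data are distinct numbers and vectors, quadratically close to
the roots of $\det D$ and to the eigenvectors of $A_{-1}^*$, together with $n$
additional pairs whose vectors are independent. They prove
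\cite[Theorem 5.8]{SRS} that such data can be assigned after a small change of
an unspecified finite number of the first vectors. Their question of which
data can be assigned thus receives a partial answer. We take it up in the
following form.

\medskip\noindent
\textit{For an arbitrary neutral term, which roots, degenerating vectors and
Jordan chains are realized exactly, and how much has to be changed in data
which are not?}

\medskip
Our main result is Theorem~\ref{main}. Data are realized if and only if they
satisfy a condition of quadratic closeness, a counting condition, and the
equality $d=0$, where the \emph{defect} $d$ is the corank of a finite matrix
built from the data. No assumption is made on multiplicities, either in the
data or in the neutral term. For nondegenerate $M$ the theorem applies to the
whole spectrum. For arbitrary $M$, in particular for singular $A_{-1}$, it
applies to the spectrum in an open subset of a right half-plane whose boundary
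is separated from the roots of $\det D$. In the same setting we obtain three
further results.
\begin{enumerate}
\item Under the first two conditions it suffices to change at most $d$ scalar
entries of the prescribed vectors, by arbitrarily small amounts. For simple
roots, $d$ is the least possible number of changed vectors, and any given
finite set of vectors can be kept (Theorem~\ref{corr}).
\item If the distributed delays may be longer than $h$, by however little,
then in the above subsets of right half-planes quadratic closeness alone is
sufficient, and no vector has to be changed (Theorem~\ref{long}).
\item For \eqref{one}, with any Jordan structure of $A_{-1}$, the possible
families of roots are described by explicit summability conditions and the
counting condition (Theorem~\ref{roots}).
\end{enumerate}

Several of our tools are borrowed. We follow \cite{SRS} in regarding the
distributed delays as an arbitrary bounded functional; a finite determinant
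also appears there, as a sufficient condition. The description of matrix zeros
by pairs of matrices, and their displacement by elementary factors, are
standard in rational interpolation \cite{BGR}. For the relation between bases
of vector exponentials and entire matrix functions see \cite{AI}. The contour
projections of Section~\ref{sec:diff} are the usual ones of the direct theory,
and we include proofs in order to cover degenerate measures.

\section{Spectral data of a characteristic matrix}
We write $L_2$ and $H^1$ for the Lebesgue and Sobolev spaces of functions on
$(-h,0)$ whose values are rows of length $n$. The norm of $L_2$ is
$\|\cdot\|$, and $|\cdot|$ is the norm of a vector or a matrix. By the Riesz
representation theorem,
\begin{equation}\label{ell}
\ell(x)=\int_{-h}^0\bigl(\dot x(\theta)A_2(\theta)+x(\theta)A_3(\theta)\bigr)\dd\theta
\end{equation}
is the general form of a bounded operator $H^1\to\Cset^{1\times n}$.

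Let $\mathcal F$ be the set of functions $f(\lambda)=\phi(\e^{\lambda\cdot})$,
where $\phi$ is a bounded functional on the scalar space $H^1(-h,0)$.
Exponentials span a dense subspace, so $f$ determines $\phi$. The
characteristic matrices of the systems \eqref{sys} form the class
$$
\mathcal C=\{\lambda D(\lambda)-F(\lambda):\ F\in\mathcal F^{n\times n}\}.
$$
The entries of $D$ belong to $\mathcal F$. The identity
$$
\frac{\e^{\lambda\theta}-\e^{\lambda_0\theta}}{\lambda-\lambda_0}
=\int_0^\theta\e^{\lambda_0(\theta-s)}\e^{\lambda s}\dd s
$$
shows that $\mathcal F$ is closed under taking difference quotients. Hence
\begin{equation}\label{quot}
\frac{\Delta(\lambda)-\Delta(\lambda_0)}{\lambda-\lambda_0}\in\mathcal F^{n\times n},
\qquad \Delta\in\mathcal C,\quad\lambda_0\in\Cset .
\end{equation}

By \emph{spectral data} in a set $\Omega\subset\Cset$ we mean an algebraic
direct sum $E=\bigoplus_{\lambda\in\Omega}E_\lambda$. Here $E_\lambda$ is a
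finite dimensional space of functions $\e^{\lambda t}\pi(t)$, with $\pi$ a
polynomial row, which is invariant under differentiation and hence under
translations. The numbers $\lambda$ with $E_\lambda\neq\{0\}$ are the
\emph{exponents} of $E$. We put $E_U=\bigoplus_{\lambda\in U}E_\lambda$.

Any basis of a finite dimensional invariant space consists of the rows of a
matrix $\e^{tT}W$, where $T$ represents differentiation. In particular
$E_\lambda$ has a basis
\begin{equation}\label{jordan}
\e^{tJ_\lambda}V_\lambda,
\end{equation}
where $J_\lambda$ is a Jordan matrix. It has at most $n$ blocks, because the
eigenvectors of differentiation are of the form $\e^{\lambda t}w$. The rows of
$V_\lambda$ are the prescribed vectors. The data are \emph{simple} if
$\dim E_\lambda\le1$ for all $\lambda$; then \eqref{jordan} is a single
function $\e^{\lambda t}w_\lambda$.

The Laplace transform $\widehat x$ of an exponential polynomial $x$ is a
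rational row vanishing at infinity, and $x(t)$ is the sum of the residues of
$\e^{\lambda t}\widehat x(\lambda)$. For an entire matrix $\Delta$ with
$\det\Delta\not\equiv0$ define
$$
E(\Delta)=\{x:\ \widehat x\Delta\ \text{is entire}\}.
$$
Equivalently, $x\in E_{\lambda_0}(\Delta)$ means that $\widehat x$ is the
principal part at $\lambda_0$ of $g\Delta^{-1}$ for some row $g$ holomorphic
near $\lambda_0$. By the local Smith form, $\dim E_{\lambda_0}(\Delta)$ is the
multiplicity of $\lambda_0$ as a root of $\det\Delta$. For these data the rows
of $V_\lambda$ form a canonical system of left Jordan chains of $\Delta$. At a
simple root this just means $w_\lambda\Delta(\lambda)=0$.

For $\Delta\in\mathcal C$, substitution of the residue formula shows that
$E(\Delta)$ is the space of exponential polynomials satisfying the transposed
equation
\begin{equation}\label{transp}
\dot x(t)=\int_{[-h,0]}\dot x(t+\theta)\dd M(\theta)+\ell\bigl(x(t+\cdot)\bigr).
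\end{equation}
We call data $E$ in $\Omega$ \emph{assignable} if $E=E_\Omega(\Delta)$ for some
$\Delta\in\mathcal C$. Thus no additional roots or chains are allowed in
$\Omega$. The next lemma will be used to remove unwanted ones.

\begin{lemma}\label{move}
Let $\Delta\in\mathcal C$, and let $E\subset E(\Delta)$ be spectral data with
$E_{\lambda_0}\ne E_{\lambda_0}(\Delta)$. For every $\lambda_1\in\Cset$ there is
$\Delta_1\in\mathcal C$ such that
$$
E\subset E(\Delta_1),\qquad
\det\Delta_1(\lambda)=\frac{\lambda-\lambda_1}{\lambda-\lambda_0}\det\Delta(\lambda).
$$
\end{lemma}

\begin{proof}
Consider the subspace formed by the values at $\lambda_0$ of the entire rows
$(w+\widehat x)\Delta$, where $w\in\Cset^{1\times n}$ and $x\in E_{\lambda_0}$.
Suppose that it is all of $\Cset^{1\times n}$. Then there is a matrix $Q$ with
rows of the form $w+\widehat x$ such that $Q\Delta$ is invertible at
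$\lambda_0$. Since $\Delta^{-1}=(Q\Delta)^{-1}Q$, each row $g\Delta^{-1}$ is a
combination of the rows of $Q$ with holomorphic coefficients. By invariance of
$E_{\lambda_0}$, its principal part is the transform of an element of
$E_{\lambda_0}$. This gives $E_{\lambda_0}(\Delta)=E_{\lambda_0}$, a
contradiction.

Hence the subspace is annihilated by a unit column $v$. We have
$\Delta(\lambda_0)v=0$ and $(\widehat x\Delta)(\lambda_0)v=0$ for all $x\in E$.
For exponents other than $\lambda_0$ the second equality follows from the
first. Put
$$
\Delta_1(\lambda)=\Delta(\lambda)
\Bigl(I+\frac{\lambda_0-\lambda_1}{\lambda-\lambda_0}\,vv^*\Bigr).
$$
Then $\Delta_1\in\mathcal C$ by \eqref{quot}, the rows $\widehat x\Delta_1$,
$x\in E$, are entire, and the determinant is as stated.
\end{proof}

\section{Spectral properties of the difference part}\label{sec:diff}
Let $\Sigma$ be the set of roots of $\det D$, and put
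$\rho(\lambda)=\max(1,\e^{-h\re\lambda})$.

\begin{lemma}\label{zeros}
Let $\Pi$ be a right half-plane or, if $M$ is nondegenerate, the whole plane.
Then $\Sigma\cap\Pi$ lies in a vertical strip. The total multiplicity of the
roots of $\det D$ in a unit disc centered in $\Pi$ is at most a constant
$p\ge1$. For every $\delta>0$,
\begin{equation}\label{Dinv}
|D(\lambda)^{-1}|\le C_\delta/\rho(\lambda),\qquad
\lambda\in\Pi,\quad\dist(\lambda,\Sigma)\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
Uniformly in the imaginary part, $D(\lambda)\to I$ as $\re\lambda\to+\infty$,
and $\e^{\lambda h}D(\lambda)\to-M(\{-h\})$ as $\re\lambda\to-\infty$. So it
remains to prove the two bounds in a vertical strip. The function $D$ is
bounded in every such strip. Hence any sequence $\det D(\cdot+\ii y_k)$,
$y_k\in\Rset$, has a locally uniformly convergent subsequence. Its limit tends
to $1$ as $\re\lambda\to+\infty$, so it is not identically zero. If one of the
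bounds failed along a sequence of points with imaginary parts $y_k$, this
would contradict the Hurwitz theorem.
\end{proof}

From now on $\Omega$ is a fixed region of one of two types:
\begin{enumerate}
\item[(C)] $\Omega=\Cset$, and $M$ is nondegenerate;
\item[(H)] $\Omega$ is an open subset of a right half-plane with
$\dist(\partial\Omega,\Sigma)>0$, and $M$ is arbitrary.
\end{enumerate}
Apply Lemma~\ref{zeros} with $\Pi\supset\Omega$. Fix $\delta>0$ such that
$2p\delta<1$ and $2\delta<\dist(\partial\Omega,\Sigma)$. Let $U_1,U_2,\dots$ be
the components of the union of the open discs of radius $\delta$ centered at
the points of $\Sigma\cap\Omega$. There may be finitely many of them, or none.
Put $\Gamma_j=\partial U_j$ and choose $\zeta_j\in\Sigma\cap U_j$.

A connected union of $p+1$ of these discs would give $p+1$ roots in a unit
disc. Hence $U_j$ lies in the disc $|\lambda-\zeta_j|<1$, the total
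multiplicity $p_j$ of its roots is at most $p$, and the lengths of the
$\Gamma_j$ are bounded. Estimate \eqref{Dinv} holds on
$\Omega\setminus\bigcup U_j$, and in particular on all $\Gamma_j$. Note that
every right half-plane is contained in a region of type (H): construct the
components for a larger half-plane, and adjoin those which meet the closure of
the given one.

We use two classical facts on the functions
$f(\lambda)=\int_{-h}^0\e^{\lambda\theta}a(\theta)\dd\theta$ with square
integrable $a$:
\begin{equation}\label{PP}
\sum_j\max_{\Gamma_j}|f|^2\le C\|a\|^2,\qquad
f(\lambda)/\rho(\lambda)\to0\quad(|\lambda|\to\infty).
\end{equation}
The first is the Plancherel--P\'olya inequality. It follows from the mean
value inequality and the Plancherel theorem, since the discs
$|\lambda-\zeta_j|<2$ lie in a strip and have bounded overlap. The second is
the Riemann--Lebesgue lemma. Here and below constants do not depend on $j$.

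Let $\widetilde E^j=E_{U_j}(D)$. This space has dimension $p_j$. Choose in it a
basis orthonormal in $L_2$, and write it as
$$
\widetilde X_j(t)=\e^{t\widetilde T_j}\widetilde W_j .
$$
Finally, define $\nu\in\{0,1,\dots,\infty\}$ as follows. For nondegenerate $M$
it is the total multiplicity of the roots of $\det D$ outside $\Omega$. For
degenerate $M$ we put $\nu=\infty$.

\begin{lemma}\label{ref}
The quantities $|\widetilde T_j-\zeta_jI|$, $|\widetilde W_j|$ and
$\max_{\Gamma_j}|(\lambda I-\widetilde T_j)^{-1}\widetilde W_j|$ are bounded.
The rows of all the $\widetilde X_j$ form a Riesz basis of a closed subspace of
codimension $\nu$ in $L_2$.
\end{lemma}

\begin{proof}
For $x\in L_2$ put
\begin{gather*}
k_x(u)=\int_{[-h,u]}x(\theta-u)\dd M(\theta),\qquad
q_x(\lambda)=\int_{-h}^0\e^{\lambda u}k_x(u)\dd u,\\
(P_jx)(t)=\frac1{2\pi\ii}\int_{\Gamma_j}\e^{\lambda t}q_x(\lambda)D(\lambda)^{-1}\dd\lambda .
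\end{gather*}
Then $\|k_x\|\le C\|x\|$ and $P_jx\in\widetilde E^j$. By \eqref{Dinv} and
\eqref{PP},
\begin{equation}\label{bessel}
\sum_j\|P_jx\|^2\le C\|x\|^2 .
\end{equation}
An element $x\in E(D)$ satisfies $x(t)=\int x(t+\theta)\dd M(\theta)$, and the
Laplace transform of this equality is $\widehat xD=q_x$. Therefore $P_jx$ is the
part of $x$ with exponents in $U_j$. For $x\in\widetilde E^j$ we also get
$\max_{\Gamma_j}|\widehat x|\le C\|x\|$. Since
$x(t)=\frac1{2\pi\ii}\int_{\Gamma_j}\e^{\lambda t}\widehat x\,\dd\lambda$, it
follows that $|x(0)|+\|\dot x-\zeta_jx\|\le C\|x\|$. This proves the first
assertion.

For $x^j\in\widetilde E^j$ and a square integrable column $a$, the same
integral formula gives
$$
\Bigl|\int_{-h}^0x^j(\theta)a(\theta)\dd\theta\Bigr|\le
C\|x^j\|\max_{\Gamma_j}\Bigl|\int_{-h}^0\e^{\lambda\theta}a(\theta)\dd\theta\Bigr|.
$$
By \eqref{PP} we obtain $\|\sum x^j\|^2\le C\sum\|x^j\|^2$. The reverse
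estimate follows from \eqref{bessel}. So we have a Riesz basis of the range of
the bounded projection $P=\sum P_j$. The kernel of $P$ consists of those $x$
for which $q_xD^{-1}$ is holomorphic in $\Omega$. We show that its dimension is
$\nu$.

Let $M$ be nondegenerate. The kernel contains $E_{\Cset\setminus\Omega}(D)$,
which has dimension $\nu$, so we may assume $\nu<\infty$. Subtracting from
$x\in\ker P$ an element of this space, we make $q_xD^{-1}$ entire. By
\eqref{Dinv} and \eqref{PP} this function tends to zero at infinity outside
$\bigcup U_j$. By the maximum principle it vanishes, so $k_x=0$. For
$y(t)=x(-t)$ this means
$$
y(t)M(\{-h\})+\int_{(0,t]}y(t-s)\dd M(s-h)=0\quad\text{for almost all }t\in(0,h).
$$
In the space $L_2((0,h),\e^{-\beta t}\dd t)$ the norm of the integral operator
tends to zero as $\beta\to+\infty$. Hence $y=0$, and
$\ker P=E_{\Cset\setminus\Omega}(D)$.

Let $M$ be degenerate, and take a unit row $w$ with $wM(\{-h\})=0$. Let
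$x_\varepsilon$ be equal to $\varepsilon^{-1/2}w$ on $(-h,-h+\varepsilon)$ and to
zero elsewhere. These are unit vectors of $L_2$ tending weakly to zero. The
norm $\|k_{x_\varepsilon}\|$ does not exceed the variation of $M$ on
$(-h,-h+\varepsilon]$, so $Px_\varepsilon\to0$. Thus $I-P$ is not compact, and
$\dim\ker P=\infty$.
\end{proof}

\section{Admissible data and their defect}
For data $E$ in $\Omega$ put $E^j=E_{U_j}$. We call $E$ \emph{admissible} if the
following holds for some $N$.
\begin{enumerate}
\item[a)] The part $E^0$ of $E$ with exponents outside $\bigcup_{j>N}U_j$ is
finite dimensional.
\item[b)] For $j>N$ the space $E^j$ has dimension $p_j$ and has a basis
$X_j(t)=\e^{tT_j}W_j$ such that
\begin{equation}\label{close}
\sum_{j>N}\eta_j^2<\infty,\qquad
\eta_j=|T_j-\widetilde T_j|+|W_j-\widetilde W_j| .
\end{equation}
\end{enumerate}
This property is unchanged if the $\widetilde X_j$ are replaced by other bases
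whose Gram matrices are uniformly bounded together with their inverses.

The \emph{excess} of admissible data is the integer
$\kappa=\dim E^0-\sum_{j\le N}p_j$. Our counting condition is
\begin{equation}\label{count}
\kappa=n\ \text{ in case (C)},\qquad \kappa\le n+\nu\ \text{ in case (H)}.
\end{equation}
It imposes no restriction when $\nu=\infty$.

By Lemma~\ref{ref}, the matrices $T_j-\zeta_jI$ and $W_j$ are bounded, and so
are the numbers $\re\zeta_j$. Hence, for $j>N$, rows $c$ and $t\in\Rset$,
\begin{equation}\label{est}
\max_{[-h,0]}|X_j-\widetilde X_j|\le C\eta_j,\qquad
C^{-1}|c|\le\|cX_j\|\le C|c|,\qquad |\e^{tT_j}|\le\e^{C|t|}.
\end{equation}
Let $\mathcal H$ be the Hilbert direct sum of $E^0$ and the $E^j$, $j>N$, each
with the norm of $H^1$. Define
$$
S:\mathcal H\to H^1,\qquad S\bx=\sum_jx^j\quad\text{for }\bx=(x^j).
$$
The \emph{defect} of $E$ is $d(E)=\dim\ker S$. It counts the independent linear
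relations among the prescribed functions on $(-h,0)$. Neither the excess nor
the defect depends on $N$.

\begin{lemma}\label{fred}
For admissible data the operator $S$ is bounded, its range is closed,
$d(E)<\infty$, and $\ind S=\kappa-n-\nu$.
\end{lemma}

\begin{proof}
Define $\mathcal H_0$ and $S_0:\mathcal H_0\to L_2$ in the same way, with the
norm of $L_2$. By Lemma~\ref{ref}, the operator
$(c_j)_{j>N}\mapsto\sum c_j\widetilde X_j$ on square summable sequences is an
isomorphism onto a subspace of codimension $\nu+\sum_{j\le N}p_j$. By
\eqref{est}, replacing $\widetilde X_j$ with $X_j$ is a Hilbert--Schmidt
perturbation. Compact perturbations preserve the semi-Fredholm property and
the index \cite[Chapter IV]{Ka}. So $S_0$ is bounded, has closed range and
finite dimensional kernel, and $\ind S_0=\kappa-\nu$.

Applying the bound for $S_0$ to $(x^j)$ and to $(\dot x^j)$, we see that $S$ is
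bounded. Choose a number $a$ which is not an exponent, and put
$Lx=\dot x-ax$. Since $T_j=\zeta_jI+O(1)$ and $|\zeta_j|\to\infty$, the termwise
action of $L$ is an isomorphism $L_0:\mathcal H\to\mathcal H_0$. The operator
$L:H^1\to L_2$ is onto and has a kernel of dimension $n$. All assertions now
follow from $LS=S_0L_0$.
\end{proof}

\begin{remark}\label{gram}
For large $N$ the perturbation in this proof is small. Then $S_0$, and
therefore $S$, is bounded below on the sum of the $E^j$, $j>N$. Write the Gram
operator $S^*S$ in blocks $G_{ab}$, where the index $0$ refers to $E^0$ and the
index $1$ to this sum. Then $d(E)$ is the corank of the finite matrix
$G_{00}-G_{01}G_{11}^{-1}G_{10}$. Thus $d(E)=0$ means that one finite
determinant is not zero.
\end{remark}

By \eqref{est}, the translations $\tau_t$ act on $\mathcal H$ with norms at most
$C\e^{C|t|}$. Hence for $\bx\in\mathcal H$ the series $x=\sum x^j$ converges in
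the Sobolev norm on every bounded interval, and $\|x(t+\cdot)\|_{H^1}$ grows at
most exponentially. We call this function on $\Rset$ the \emph{sum} of $\bx$,
and we denote by $x_\lambda$ the component of $\bx$ in $E_\lambda$.

The first part of the next lemma uses a finite dimensionality argument
familiar from observability theory (cf.\ \cite{BLR}).

\begin{lemma}\label{uniq}
Let $E$ be admissible, and let $x$ be the sum of $\bx\in\mathcal H$.

1. If $x$ vanishes on an interval longer than $h$, then $\bx=0$.

2. Let $0\neq\bx\in\ker S$, and let $\psi\ne0$ be a bounded functional on the
scalar space $H^1(-h,0)$. Then $\psi$ does not vanish on some translate of
some coordinate of some $x_\lambda$.
\end{lemma}

\begin{proof}
1. We have $\tau_t\bx\in\ker S$ for all $t$ in an open interval. Let $\Lambda$ be
a finite set of exponents with $x_\lambda\ne0$ for $\lambda\in\Lambda$. For $t$
in this interval, the functions $\tau_t\sum_{\lambda\in\Lambda}x_\lambda$ span a
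space of dimension at most $d(E)$. This space is invariant under
differentiation, and every $\lambda\in\Lambda$ is one of its exponents. So
$\#\Lambda\le d(E)$. Hence $x$ is an exponential polynomial which vanishes on an
interval, and all its components are zero.

2. Suppose the contrary. Then $\psi$ vanishes on all translates of all
coordinates of $x$. Let $u$ be equal to a coordinate of $x$ on $[0,\infty)$ and
to zero on $(-\infty,0)$. Since $x=0$ on $[-h,0]$, the function $u$ is locally
in the Sobolev space, and $\psi(u(t+\cdot))=0$ for every real $t$. Multiplying
by $\e^{-\lambda t}$ and integrating over $\Rset$, we get
$\widehat u(\lambda)\psi(\e^{\lambda\cdot})=0$ for large $\re\lambda$. The second
factor is a nonzero entire function, so $u=0$. Thus $x=0$ on $[-h,\infty)$,
which contradicts part 1.
\end{proof}

\section{Criterion of assignability}
We first derive the necessary conditions.

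\begin{proposition}\label{nec1}
For every $\Delta\in\mathcal C$ the data $E_\Omega(\Delta)$ are admissible. In
case {\rm(C)} their excess is $n$.
\end{proposition}

\begin{proof}
Write $\Delta=\lambda D-F$ and put
$G=\Delta(\lambda D)^{-1}=I-\lambda^{-1}FD^{-1}$. By \eqref{Dinv} and \eqref{PP},
\begin{equation}\label{G}
G(\lambda)\to I\quad\text{as }|\lambda|\to\infty,\quad
\lambda\in\Omega\setminus\textstyle\bigcup U_j,
\end{equation}
and the numbers $\varepsilon_j=\max_{\Gamma_j}|G^{-1}-I|$, defined for large
$j$, are square summable. So $\det\Delta$ has finitely many roots in
$\Omega\setminus\bigcup U_j$. By the Rouch\'e theorem it has $p_j$ roots in
$U_j$ for large $j$. In case (C), apply the Rouch\'e theorem also to the union
of a large disc and the $U_j$ which meet its closure. There $\det\Delta$ and
$\lambda^n\det D$ have equally many roots, whence $\kappa=n$.

For large $j$ put
$$
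X_j(t)=\frac1{2\pi\ii}\int_{\Gamma_j}\e^{\lambda t}
(\lambda I-\widetilde T_j)^{-1}\widetilde W_j\,G(\lambda)^{-1}\dd\lambda .
$$
We have $G^{-1}=\lambda D\Delta^{-1}$, and
$(\lambda I-\widetilde T_j)^{-1}\widetilde W_jD$ is entire. So the rows of $X_j$
belong to $E_{U_j}(\Delta)$. With $I$ in place of $G^{-1}$ the integral equals
$\widetilde X_j$. By Lemma~\ref{ref}, the difference $Y_j=X_j-\widetilde X_j$
satisfies
$$
|Y_j(t)|+|\dot Y_j(t)-\zeta_jY_j(t)|\le C\varepsilon_j,\qquad -h\le t\le0 .
$$
Hence for large $j$ the rows of $X_j$ form a basis of $E_{U_j}(\Delta)$, with
Gram matrix tending to $I$. Write $X_j=\e^{tT_j}W_j$. Then
$W_j-\widetilde W_j=Y_j(0)$ and
$$
(T_j-\widetilde T_j)X_j=\dot Y_j-\widetilde T_jY_j
=(\dot Y_j-\zeta_jY_j)-(\widetilde T_j-\zeta_jI)Y_j .
$$
Therefore $\eta_j\le C\varepsilon_j$, which gives \eqref{close}.
\end{proof}

\begin{proposition}\label{nec2}
Let $E$ be admissible. Suppose that $E\subset E(\Delta)$, where $\Delta$ is the
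characteristic matrix of a system \eqref{sys}, possibly with another measure
$M'$ on $[-h,0]$, $M'(\{0\})=0$. Then $d(E)=0$.
\end{proposition}

\begin{proof}
Let $x$ be the sum of $\bx\in\ker S$. Passing to the limit in the partial sums,
we see that $x$ satisfies \eqref{transp}, with $M'$ in place of $M$, almost
everywhere. Since $x=0$ on $[-h,0]$, for $0<s<h$ we obtain
$$
\|\dot x\|_{L_2(0,s)}\le\bigl(|M'|([-s,0])+C\sqrt s\,\bigr)\|\dot x\|_{L_2(0,s)},
$$
where $|M'|$ is the variation of $M'$. For small $s$ the factor is less than
one. So $x=0$ on $[-h,s]$, and $\bx=0$ by Lemma~\ref{uniq}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\Omega$ be of type {\rm(C)} or {\rm(H)}. Spectral data $E$ in $\Omega$ are
assignable if and only if
\begin{enumerate}
\item[i)] $E$ is admissible;
\item[ii)] its excess satisfies \eqref{count};
\item[iii)] $d(E)=0$.
\end{enumerate}
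In case {\rm(H)}, condition {\rm ii)} follows from {\rm i)} and {\rm iii)}. In
case {\rm(C)}, the data determine the characteristic matrix uniquely, even
among systems \eqref{sys} with other measures on $[-h,0]$.
\end{theorem}

\begin{proof}
If $d(E)=0$, then $\ind S\le0$, that is, $\kappa\le n+\nu$. Together with
Propositions~\ref{nec1} and~\ref{nec2} this proves necessity and the assertion
on case (H).

Assume i)--iii). For a continuous row $y$ put
$$
b(y)=y(0)-\int_{[-h,0]}y(\theta)\dd M(\theta).
$$
This operator vanishes on $E(D)$. If $x\in E^j$, $j>N$, then $\dot x=cX_j$ for
some row $c$, and by \eqref{est}
$$
|b(\dot x)|=\bigl|b\bigl(c(X_j-\widetilde X_j)\bigr)\bigr|
\le C\eta_j|c|\le C\eta_j\|x\|_{H^1}.
$$
The operator $S$ is injective and has closed range, so it is bounded below.
Thus for a finite sum $x=\sum x^j\in E$ the Cauchy inequality and
\eqref{close} give
$$
|b(\dot x)|\le C\Bigl(\sum_j\|x^j\|_{H^1}^2\Bigr)^{1/2}\le C\|x\|_{H^1}.
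$$
Extend $x\mapsto b(\dot x)$ from $E$ to a bounded operator $\ell$ on $H^1$, and
represent it in the form \eqref{ell}. Every $x\in E$ then satisfies
\eqref{transp} at $t=0$. By translation invariance of $E$ it does so for all
$t$. We have found $\Delta\in\mathcal C$ with $E\subset E':=E_\Omega(\Delta)$.

By Proposition~\ref{nec1} the data $E'$ are admissible. So $E$ and $E'$ agree in
$U_j$ for large $j$, and $\dim E'/E$ is the difference of their excesses. In
case (C) both excesses equal $n$, whence $E'=E$. In case (H), an application of
Lemma~\ref{move} with $\lambda_1\notin\Omega$ lowers $\dim E'/E$ by one, as long
as this number is positive. After finitely many steps $E'=E$.

Finally, in case (C) let $E(\Delta)=E(\Delta')$, where $\Delta'$ is another
characteristic matrix. The principal parts of the rows of $\Delta^{-1}$ are
transforms of elements of $E(\Delta)$, so $\Delta^{-1}\Delta'$ is entire. We have
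$|\Delta'(\lambda)|\le C|\lambda|\rho(\lambda)$ for $|\lambda|\ge1$. By
\eqref{Dinv}, \eqref{G} and the maximum principle, $\Delta^{-1}\Delta'$ is
bounded. It tends to $I$ as $\lambda\to+\infty$, so $\Delta'=\Delta$.
\end{proof}

We turn to data which satisfy only the first two conditions. Fix bases
\eqref{jordan} in all the spaces $E_\lambda$.

\begin{theorem}\label{corr}
Let $E$ be admissible data satisfying \eqref{count}, let $d=d(E)$, and let
$\varepsilon>0$.
\begin{enumerate}
\item[i)] One obtains assignable data, with the same Jordan matrices
$J_\lambda$, by changing at most $d$ entries in total of the matrices
$V_\lambda$, each by less than $\varepsilon$.
\item[ii)] If $E$ is simple, this can be done without changing $w_\lambda$ for
$\lambda$ in any given finite set.
\item[iii)] If all $J_\lambda$ are diagonal, no change of fewer than $d$
prescribed vectors, whatever its size, gives assignable data.
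\end{enumerate}
\end{theorem}

\begin{proof}
i) By Theorem~\ref{main} and induction, it suffices to lower a positive defect
by an arbitrarily small change of one entry.

Let $0\ne\bx\in\ker S$, and write $x_\lambda=c_\lambda\e^{tJ_\lambda}V_\lambda$.
By \eqref{count} we have $\ind S\le0$, so $S$ is not onto. Choose a bounded
functional $\phi\ne0$ on $H^1$ with $\phi S=0$. It acts on the coordinates of a
row by scalar functionals $\phi_1,\dots,\phi_n$, and $\phi_i\ne0$ for some $i$.
Every translate of a coordinate of $x_\lambda$ has the form
$\theta\mapsto c_\lambda\e^{\theta J_\lambda}v$ with a column $v$. By part 2 of
Lemma~\ref{uniq} and linearity, there are an exponent $\lambda_0$ and a standard
basis column $v$ such that
\begin{equation}\label{transv}
\phi_i\bigl(c_{\lambda_0}\e^{\theta J_{\lambda_0}}v\bigr)\ne0 .
\end{equation}
Replace $V_{\lambda_0}$ by $V_{\lambda_0}+s\,ve_i$, where $e_i$ is the $i$-th
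standard basis row. This changes one entry. For small $s$ the rows of
\eqref{jordan} remain independent, so we get admissible data with the same
Jordan matrices and the same excess. If we identify the spaces $\mathcal H$ by
means of the bases \eqref{jordan}, the new operator is $S+sB$. Here $B$ is
bounded and does not depend on $s$, and $\phi(B\bx)\ne0$ by \eqref{transv}.

We claim that $\dim\ker(S+sB)\le d-1$ for all small $s\ne0$. The space
$\mathcal K=\ker S\cap\ker\phi B$ has dimension $d-1$. If the claim fails, there
are nonzero $s_k\to0$ and unit vectors $\by_k\perp\mathcal K$ with
$(S+s_kB)\by_k=0$. Applying $\phi$, we get $\phi(B\by_k)=0$. Also $S\by_k\to0$.
Since $S$ has closed range and finite dimensional kernel, a subsequence of
$\by_k$ converges to a unit vector of $\ker S$. This vector lies in
$\mathcal K$ and is orthogonal to $\mathcal K$, which is impossible.

ii) Finitely many functions $\e^{\lambda t}w_\lambda$ are linearly independent,
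so infinitely many $c_\lambda$ are nonzero. Choose $\lambda_0$ outside the given
set with $c_{\lambda_0}\neq0$. Let $f\in\mathcal F^n$ be the column with entries
$\phi_i(\e^{\lambda\cdot})$. The equality $\phi S=0$ means that
$w_\lambda f(\lambda)=0$ at every exponent.

If $f(\lambda_0)=0$, the column $f(\lambda)/(\lambda-\lambda_0)$ again belongs to
$\mathcal F^n$. Its functional vanishes on all $E_\lambda$ with
$\lambda\ne\lambda_0$. It vanishes on $E_{\lambda_0}$ too, because $S\bx=0$ and
$c_{\lambda_0}\ne0$. After finitely many such divisions we may therefore
assume that $f(\lambda_0)\ne0$. Then \eqref{transv} holds at this $\lambda_0$ for
some $i$, and we proceed as in i).

iii) The unchanged vectors define admissible data. Their operator is the
restriction of $S$ to a subspace of codimension less than $d$, so their defect
is positive. By Proposition~\ref{nec2} they are not contained in any
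$E(\Delta)$.
\end{proof}

\begin{remark}
The defect cannot be bounded in terms of $n$ and $M$. Take \eqref{one} with
$A_{-1}=\diag(2,3)$, and
$$
\Delta(\lambda)=\diag\bigl(\lambda(1-2\e^{-\lambda}),\,
(\lambda+1)(1-3\e^{-\lambda})\bigr)\in\mathcal C .
$$
Its data are simple, with vectors $(1,0)$ and $(0,1)$. By Theorem~\ref{main}
and Lemma~\ref{fred} their operator $S$ is an isomorphism. Replace $(0,1)$ by
$(1,0)$ at $q$ roots of the second entry. The exponentials of the first entry
already form a basis of the scalar Sobolev space, so each replacement creates
exactly one relation. The new data are admissible, with excess $2$ and
defect~$q$.
\end{remark}

Both the defect and the counting condition disappear when the distributed
delays are longer than the neutral ones.

\begin{theorem}\label{long}
Let $\Omega$ be of type {\rm(H)} and let $h'>h$. Consider the systems
\eqref{sys} with the same neutral term and with $A_2,A_3$ defined on
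$(-h',0)$. Data in $\Omega$ are assignable by such a system if and only if they
are admissible.
\end{theorem}

\begin{proof}
Regard $M$ as a measure on $[-h',0]$. This does not change $D$, and we keep the
same $U_j$. By Lemma~\ref{ref} the norms of $L_2(-h,0)$ and $L_2(-h',0)$ are
equivalent on $\widetilde E^j$, uniformly in $j$. So admissibility is the same
for $h$ and $h'$. By \eqref{est} the space $\mathcal H$ is also the same. An
element of the kernel of the new operator $S$ has a sum vanishing on
$[-h',0]$, and it is zero by Lemma~\ref{uniq}. It remains to apply
Theorem~\ref{main} with $h'$ in place of $h$.
\end{proof}

Data admissible in $\Cset$ are admissible in the half-plane
$\re\lambda>\omega$ for every sufficiently negative $\omega$. Theorem~\ref{long}
realizes all their vectors exactly, and places any other roots as far to the
left as we wish.

\section{Systems with one delay in the neutral term}
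We now make the conditions explicit for \eqref{one}, with an arbitrary matrix
$A_{-1}$. Let $\Omega$ be a half-plane $\re\lambda>\omega$, where $\e^\omega$ is
not the modulus of an eigenvalue of $A_{-1}$. If $\det A_{-1}\ne0$, we also
allow $\omega=-\infty$, that is, $\Omega=\Cset$. Then $\nu=\infty$ if $A_{-1}$ has
an eigenvalue of modulus less than $\e^\omega$, and $\nu=0$ otherwise.

Let $\mu_1,\dots,\mu_r$ be the distinct eigenvalues of modulus greater than
$\e^\omega$, and let $n_1,\dots,n_r$ be their algebraic multiplicities. For small
$\delta$ the sets $U_j$ are discs centered at
$$
\widetilde\lambda_k^m=\ln|\mu_m|+\ii(\Arg\mu_m+2\pi k),\qquad
m=1,\dots,r,\quad k\in\Zset .
$$
Let $R_m$ be the upper triangular nilpotent Jordan matrix with the block sizes
of $A_{-1}$ at $\mu_m$, arranged in nonincreasing order. Since
$\mu_m\e^{R_m}$ has the same block sizes, there is an $n_m\times n$ matrix $Z_m$
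of rank $n_m$ with $Z_mA_{-1}=\mu_m\e^{R_m}Z_m$. The rows of
$\e^{t(\widetilde\lambda_k^mI+R_m)}Z_m$ form a basis of
$E_{\widetilde\lambda_k^m}(D)$, whose Gram matrix does not depend on $k$. So
\eqref{close} becomes
\begin{equation}\label{close1}
\sum_{|k|>K}\bigl(|T_k^m-\widetilde\lambda_k^mI-R_m|^2+|W_k^m-Z_m|^2\bigr)<\infty,
\qquad m=1,\dots,r .
\end{equation}
It is enough to test one basis. Indeed, if $Z_m^+$ is a fixed right inverse of
$Z_m$, then \eqref{close1} makes $W_k^mZ_m^+-I$ square summable. So for large
$|k|$ we may normalize the basis by $W_k^mZ_m^+=I$.

\begin{remark}
Let the eigenvalues of $A_{-1}$ be simple and nonzero, and let $\Omega=\Cset$.
Then $T_k^m$ is a root, $W_k^m$ is its degenerating row, and \eqref{close1} is
the quadratic closeness assumed in \cite{SRS}. The $n$ additional pairs of
\cite[Theorem 5.8]{SRS} give $\kappa=n$. That theorem therefore follows from
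Theorem~\ref{corr}~ii), and the additional vectors need only be nonzero.
\end{remark}

To describe the roots alone we need a fact on matrices. Let $R$ be an upper
triangular nilpotent Jordan matrix of order $q$ with block sizes
$q_1\ge q_2\ge\cdots$. For $1\le i\le q$ and
$\chi(s)=s^q+\sum_{i=1}^qc_is^{q-i}$ put
$$
\gamma(i)=\min\{l:\ q_1+\dots+q_l\ge i\},\qquad
[\chi]=\max_i|c_i|^{1/\gamma(i)} .
$$
Part 1 of the next lemma is the known Newton diagram estimate of eigenvalue
perturbation theory; see \cite{MBO}.

\begin{lemma}\label{newton}
There is a constant $C$, depending only on $q$, with the following properties.

1. If $|B|\le1$, the characteristic polynomial $\chi$ of $R+B$ satisfies
$[\chi]\le C|B|$.

2. Every monic $\chi$ of degree $q$ is the characteristic polynomial of a
matrix $R+B$ with $|B|\le C[\chi]$.
\end{lemma}

\begin{proof}
1. Up to sign, $c_i$ is the sum of the principal minors of order $i$. A set of
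$i$ indices meets at least $\gamma(i)$ blocks. Its last index in each of these
blocks gives a zero row in the corresponding submatrix of $R$. Hence each minor
is $O(|B|^{\gamma(i)})$.

2. If $[\chi]=0$, take $B=0$. Otherwise let $\varepsilon=[\chi]$. Replace the
zeros on the superdiagonal of $R$ by $\varepsilon$, and put
$-c_i\varepsilon^{1-\gamma(i)}$ in position $(i,1)$ for $i=1,\dots,q$. All new
entries have modulus at most $\varepsilon$. The product of the first $i-1$
superdiagonal entries is $\varepsilon^{\gamma(i)-1}$. So the resulting matrix is
diagonally similar to the companion matrix of $\chi$.
\end{proof}

Denote by $\gamma_m$ the function $\gamma$ associated with $R_m$.

\begin{theorem}\label{roots}
Let $A_{-1}$ and $\Omega$ be as above, and let $\Lambda$ be a family of points of
$\Omega$, with repetitions allowed. There exist $A_2,A_3$ such that $\Lambda$ is
the family of all roots of $\det\Delta$ in $\Omega$, counted with multiplicity,
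if and only if the following holds. For some $K$ the family $\Lambda$ splits
into a finite family $\Lambda_0$ and groups $\Lambda_k^m$ of $n_m$ points,
$m=1,\dots,r$, $|k|>K$, such that
\begin{enumerate}
\item[i)] the coefficients of the polynomials
$$
\chi_k^m(s)=\prod_{\lambda\in\Lambda_k^m}(s-\lambda+\widetilde\lambda_k^m)
=s^{n_m}+\sum_{i=1}^{n_m}c_{k,i}^ms^{n_m-i}
$$
satisfy
$$
\sum_{|k|>K}|c_{k,i}^m|^{2/\gamma_m(i)}<\infty,\qquad
m=1,\dots,r,\quad i=1,\dots,n_m;
$$
\item[ii)] the number $\kappa=\#\Lambda_0-(2K+1)(n_1+\dots+n_r)$ satisfies
\eqref{count}.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition i) says that $\sum_k[\chi_k^m]^2<\infty$. Necessity follows from
Theorem~\ref{main}, formula \eqref{close1} and part 1 of Lemma~\ref{newton},
applied to $T_k^m-\widetilde\lambda_k^mI$.

Conversely, by i) we may increase $K$ so that each $\Lambda_k^m$ lies in the disc
of radius $\delta$ about $\widetilde\lambda_k^m$, and no point of $\Lambda_0$ lies
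in these discs with $|k|>K$. This does not change $\kappa$. Let $B_k^m$ be the
matrix given for $\chi_k^m$ by part 2 of Lemma~\ref{newton}. Put
$$
T_k^m=\widetilde\lambda_k^mI+R_m+B_k^m,\qquad W_k^m=Z_m .
$$
The rows of $\e^{tT_k^m}Z_m$ are independent, and \eqref{close1} holds. Fix a row
$w\ne0$. Let $E^0$ be spanned by the functions $t^l\e^{\lambda t}w$, where
$\lambda\in\Lambda_0$ and $l\ge0$ is less than the multiplicity of $\lambda$. We
obtain admissible data with excess $\kappa$, whose exponents form the family
$\Lambda$. Theorem~\ref{corr} makes these data assignable without changing the
exponents or their multiplicities.
\end{proof}

\begin{remark}
If $\mu_m$ is semisimple, then $\gamma_m(i)=i$, and i) means that the
displacements $\lambda-\widetilde\lambda_k^m$ are square summable. If $\mu_m$ has
one Jordan block, i) means that all elementary symmetric functions of the
displacements are square summable. For a block of size two, the displacements
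$\{|k|^{-1/3},-|k|^{-1/3}\}$ are thus possible, whereas the smaller
displacements $\{|k|^{-1/3},0\}$ are not.
\end{remark}

\section{Conclusion}
For a nondegenerate neutral term, the spectral data of the systems \eqref{sys}
are characterized by quadratic closeness, a count of roots and one finite
determinant. For an arbitrary neutral term the same description holds in
regions of type (H), and every right half-plane lies in such a region. When the
neutral term is degenerate, we do not describe the joint behavior of infinitely
many roots with $\re\lambda\to-\infty$.

\end{document}
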